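# The number of cuts in the polyhedral approach to edge coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much cutting and branching is needed to determine the chromatic index of a simple graph with $n$ nodes and maximum degree $\Delta$. The formulation covers edges by matchings, and pricing is not charged. For $\Delta=3$ we give $O(n^3\log n)$ explicit Chvátal–Gomory cuts, in $O(\log^2 n)$ rounds, after which the linear programming value equals the chromatic index. Odd circuit constraints alone can be needed in exponential number. For each fixed $\Delta\ge4$ and $\varepsilon>0$, there are graphs on which branch-and-cut of depth at most $n^{1/2-\varepsilon}$, with arbitrary split cuts and split disjunctions, needs $2^{\Omega(n^{\varepsilon/4})}$ steps or a coefficient with that many bits. For each fixed $\Delta\ge6$, there are graphs on which it needs $2^{n^{1/13}}$ steps, whatever the depth and the coefficients.

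*edge coloring, integer programming, column generation, cutting plane proofs*

## 1. Introduction

The *chromatic index* $\chi(G)$ of a graph $G=(V,E)$ is the least number of matchings whose union is $E$. We write $n=|V|$ and let $\Delta$ be the maximum degree. Graphs are simple unless they are called multigraphs. Vizing [20] showed that $\chi(G)$ is $\Delta$ or $\Delta+1$. Deciding which is NP-complete for every fixed $\Delta\ge3$, see Holyer [9] and Leven and Galil [13]. The answer $\Delta$ is certified by a coloring. Our subject is the work needed to certify the answer $\Delta+1$.

Nemhauser and Park [15] attacked this problem by generating both rows and columns. They use a variable $x_M$ for each maximal matching $M$ and begin with

$$\text{(LP)}\qquad \min\{1x:\ Ax\ge1,\ x\ge0\},$$

where $A$ is the edge-matching incidence matrix. To this they add the *odd circuit constraints*

$$\sum_{M:\,M\cap C\ne\emptyset}x_M\ge3\qquad\text{for odd circuits }C.\tag{1}$$

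**Theorem 1** (Nemhauser and Park). *For a 3-regular graph with $\chi(G)=4$, the value of* (LP) *with all the constraints* (1) *exceeds 3.*

Their experiments used many cuts on graphs with $\chi(G)=4$, and they remarked that larger degrees appear to be much harder. This raises the question of whether a small number of well-chosen cuts always determines $\chi(G)$. NP-completeness does not answer it. Cuts complicate the pricing problem, so all of the difficulty might lie in pricing. We show that the answer is yes for $\Delta=3$ and no for $\Delta\ge6$. For cuts with moderate coefficients added in few rounds, it is no for every $\Delta\ge4$. No complexity assumption is used in these bounds.

Section 2 defines the branch-and-cut proofs whose size we measure. In Section 3 we show that exponentially many of the constraints (1) can be necessary. We then give $O(n^3\log n)$ cuts that determine $\chi(G)$ whenever $\Delta=3$. They are written down in advance, so no separation routine is needed. Section 4 turns a Boolean formula into a graph in which each color class depends on only part of a truth assignment. In Section 5 we deduce that for $\Delta\ge4$ there are graphs that have no proof that is both small and shallow. In Section 6 we prove a lower bound of $2^{n^{1/13}}$ for $\Delta\ge6$, with no restriction on depth or coefficients.

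The lower bounds concern the covering formulation above, and the graphs that attain them are not regular. We do not settle proofs of unrestricted depth for $\Delta=4,5$.

## 2. Branch-and-cut proofs

We have $\chi(G)=\Delta+1$ exactly when the system

$$\text{(F)}\qquad Ax\ge1,\quad 1x\le\Delta,\quad x\ge0$$

has no integer solution. The *rows* of a system are its inequalities other than $x\ge0$.

A *disjunction* is a pair of inequalities $\pi x\le\theta$ and $\pi x\ge\theta+1$ with $\pi$ and $\theta$ integer. A *split cut* for a system is an inequality with integer data that is implied by the system together with either side of some disjunction. In particular, if $\pi$ is integer and the system implies $\pi x\ge b$, then $\pi x\ge\lceil b\rceil$ is a split cut, called a *Chvátal–Gomory cut*. The constraints (1) are Chvátal–Gomory cuts for (LP).

A *branch-and-cut proof* is a finite rooted tree of systems with (F) at the root. The system at each leaf has no real solution. At every other node one of two things happens.

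1. There are two children, obtained by adding the two sides of a disjunction.
2. There is one child, obtained by adding a *round*, that is, a nonempty set of split cuts for the system at the node.

The *size* of the proof is the number of branchings plus the number of cuts. Its *depth* is the height of the tree. All columns are present in every system, and the coefficient $\pi_M$ may be an arbitrary integer function of the matching $M$. Thus a lower bound on size holds however pricing, separation and the choice of disjunctions are carried out.

For integer programs with polynomially many variables, such proofs are well studied, see Beame et al. [1]. Lower bounds of the form $2^{n^{\Omega(1)}}$ are due to Pudlák [16] for Chvátal–Gomory cuts, Dash [4] for split cuts, Fleming et al. [5] for disjunctions with bounded coefficients, and Gläser and Pfetsch [7] for general disjunctions. Sheshadri [18] has recently obtained such bounds for Lovász–Schrijver proofs, even with certain additional variables.

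These bounds do not automatically carry over to a formulation with one variable for every matching, as the case $\Delta=3$ will show. For (F) we know of no earlier polynomial upper bound when $\Delta=3$, and of no earlier superpolynomial lower bound for any fixed $\Delta$.

## 3. A short list of cuts for graphs of maximum degree 3

We first observe that no choice among the odd circuit constraints gives a short proof in general.

**Proposition 1.** *For every $k\ge1$ there is a 3-regular graph with $10+60k$ nodes and chromatic index 4 for which at least $2^{5k-1}$ constraints* (1) *are needed to raise the value of* (LP) *above 3.*

**Proof.** A *diamond* is $K_4$ with one edge deleted. Its *middle edge* joins its two nodes of degree 3. Replace each edge of the Petersen graph by a string of $k$ diamonds and $k+1$ connecting edges. In a 3-coloring the two edges leaving a diamond have the same color, so the new graph has chromatic index 4.

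Let $P_1,\dots,P_6$ be the perfect matchings of the Petersen graph. Each edge lies in two of them. Let $\sigma$ choose one of the two perfect matchings in every diamond, and let $\bar\sigma$ make the opposite choices. Define a perfect matching $P_i^\sigma$ as follows. On the string of an edge of $P_i$, take the connecting and middle edges. On the other strings, take the edges chosen by $\sigma$. Giving weight $1/4$ to each of the twelve matchings $P_i^\sigma,P_i^{\bar\sigma}$ yields a solution of (LP) of value 3.

This solution violates the constraint of an odd circuit $C$ only if one of the twelve matchings misses $C$. In that case $C$ passes through $5k$ diamonds, and it determines $\sigma$ or $\bar\sigma$ on all of them. For uniformly random $\sigma$, this has probability at most $2\cdot2^{-5k}$. Hence any list of fewer than $2^{5k-1}$ constraints is satisfied for some $\sigma$. □

We now introduce other cuts. Suppose $\Delta=3$, and fix three edges $e_1,e_2,e_3$ at a common node. For a family $\mathcal H$ of maximal matchings, consider the inequality

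$$I(\mathcal H):\qquad 1x+\sum_{M\in\mathcal H}x_M\ge4.$$

Enlarging $\mathcal H$ weakens it. Let $\mathcal M_e$ be the family of maximal matchings that contain $e$. Since (LP) implies $1x\ge3$, it implies $I(\mathcal M_e)$. Our aim is to reach $I(\emptyset)$ when $\chi(G)=4$.

**Proposition 2.** *Suppose a system containing $x\ge0$ implies $I(\mathcal H_1),\dots,I(\mathcal H_4)$. If $\mathcal H$ contains every matching that lies in $\mathcal H_j$ for at least two indices $j$, then $I(\mathcal H)$ is a Chvátal–Gomory cut for the system.*

**Proof.** Add the four inequalities and divide by 5. The coefficient of $x_M$ is at most 1 for $M\notin\mathcal H$ and at most 2 otherwise. The right-hand side is $16/5$, which rounds up to 4. □

Thus one cut simulates a gate that tests whether at least two of four inputs are true. Circuits of such gates were studied by Cohen et al. [3]. Kozachinskiy and Podolskii [12] showed how to build them from multiparty protocols, and rule (2) below is an instance of their idea.

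**Theorem 2.** *Given a graph with $\Delta=3$, one can describe in polynomial time $O(n^3\log n)$ Chvátal–Gomory cuts of the form $I(\mathcal H)$, in $O(\log^2n)$ rounds, whose addition makes the value of* (LP) *equal to $\chi(G)$. The coefficients of any given matching in these cuts can be computed in polynomial time.*

**Proof.** Let $h_1,h_2,h_3$ be properties of a matching. Write $[h_1\mid h_2\mid h_3]$ for $I(\mathcal H)$, where $\mathcal H$ consists of the maximal matchings that, for some $i$, contain $e_i$ and satisfy $h_i$. We abbreviate the property $e\in M$ by $e$, and we write 0 for the property that never holds.

The families $\mathcal M_{e_1},\mathcal M_{e_2},\mathcal M_{e_3}$ are disjoint. Applying Proposition 2 to them and $\mathcal M_e$ gives $[e\mid e\mid e]$ for every edge $e$. Applying it to $[h_1\mid h_2\mid h_3]$, $[h_1'\mid h_2'\mid h_3']$, $I(\mathcal M_{e_2})$ and $I(\mathcal M_{e_3})$ gives

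$$[h_1\wedge h_1'\mid h_2\vee h_2'\mid h_3\vee h_3'].\tag{2}$$

We call this *combining at position 1*. Combining at position 2 or 3 is defined symmetrically. Each costs one cut.

For edges $e,f$, possibly equal, let $W_j(e,f)$ be the property that the line graph of $G-M$ has a walk from $e$ to $f$ of odd length less than $2^{j+1}$. We derive

$$K_j(e,f)=[\neg W_j(e,f)\mid e\vee f\mid0]$$

by induction on $j$.

If $e$ and $f$ are distinct and adjacent, combining $[e\mid e\mid e]$ and $[f\mid f\mid f]$ at position 3 gives $K_0(e,f)$. Otherwise $W_0(e,f)$ never holds, and $K_0(e,f)$ follows from $I(\mathcal M_{e_1})$.

For the inductive step, let $(g,g')$ be an ordered pair of adjacent edges. No matching contains both, so $(e\vee g)\wedge(g'\vee f)$ implies $e\vee f$. Combining $K_j(e,g)$ and $K_j(g',f)$ at position 2 therefore gives

$$[\neg W_j(e,g)\vee\neg W_j(g',f)\mid e\vee f\mid0].$$

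There are $O(n)$ pairs $(g,g')$. Combine all these inequalities and $K_j(e,f)$ at position 1, along a balanced binary tree. The result is $K_{j+1}(e,f)$, because

$$W_{j+1}(e,f)=W_j(e,f)\vee\bigvee_{(g,g')}\bigl(W_j(e,g)\wedge W_j(g',f)\bigr).$$

For all $e,f$ together, this step takes $O(n^3)$ cuts and $O(\log n)$ rounds.

Stop at $j=\lceil\log_2|E|\rceil$. For each adjacent pair $e,f$, combining $K_j(e,e)$ and $K_j(f,f)$ at position 2 gives

$$[\neg W_j(e,e)\vee\neg W_j(f,f)\mid0\mid0].$$

Combine all of these at position 1, again along a balanced tree, and call the result $[h\mid0\mid0]$.

Suppose $\chi(G)=4$. For every matching $M$, the line graph of $G-M$ is not bipartite, so it contains an odd circuit. Two consecutive members $e,f$ of this circuit satisfy $W_j(e,e)$ and $W_j(f,f)$. Thus $h$ never holds, and the last cut is $1x\ge4$. If $\chi(G)=3$, then (LP) already implies $1x\ge3$. In both cases the cuts are valid for all integer solutions, so the value is exactly $\chi(G)$.

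Finally, the recursion for $W_j$ evaluates all the properties on a given matching in polynomial time. □

The resulting linear program has polynomially many rows. A polynomial pricing algorithm for it would compute $\chi(G)$ by the ellipsoid method, so none exists unless P = NP.

## 4. Graphs from Boolean formulas

Fix $\Delta\ge4$. In this section a *coloring* is a proper edge coloring with the colors $1,\dots,\Delta$. We assemble a multigraph from parts that have dangling edges. Any edge left dangling at the end is given a new end node of degree 1.

Following Holyer [9], we carry information on pairs of edges. A *signal* is an ordered pair of edges. It is *on* if they have the same color and *off* otherwise. An output signal of one part is connected to an input signal of another by identifying corresponding edges. Reductions for every $\Delta$ were given by Leven and Galil [13]. We need in addition to control which color classes change when a signal changes.

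Let $S$ and $T$ be lists of $k$ edges each, where $1\le k<\Delta$. The *junction* $(S\mid T)$ consists of two new nodes joined by $\Delta-k$ parallel edges, with $S$ attached to one node and $T$ to the other. Colors on $S$ and $T$ extend to the junction exactly when the two lists carry the same set of $k$ distinct colors.

The *splitter* consists of the four junctions

$$(a,p\mid s,t),\qquad(p,e\mid c,r),\qquad(f,q\mid t,d),\qquad(q,b\mid r,s).$$

Its input is $(e,f)$ and its outputs are $(a,b)$ and $(c,d)$. It is cut from the Petersen graph with a multiplied perfect matching, a type of multigraph used by Meredith [14].

**Proposition 3.** *In any coloring of the splitter, if the input is on then both outputs are on.*

**Proof.** Each color occurs an even number of times among the four listed edges of a junction. Since $e$ and $f$ have the same color, each color also occurs an even number of times among $a,b,c,d$. If an output is off, the colors therefore satisfy a fifth junction $(a,b\mid c,d)$.

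Merge $e$ and $f$ into one edge and regard the five junctions as nodes. We obtain $K_5$. The edges $a,p,e,q,b$ are on the left at both their ends, and $c,r,s,t,d$ are on the right at both. Each color class is a union of node-disjoint circuits that alternate between the two kinds of edges. These circuits are even, so the class has 0 or 4 edges. But $K_5$ has 10 edges. □

Table 1 lists the colorings of the splitter that we use. Each row is checked by substitution in the four junctions.

**Table 1.** Colorings of the splitter, with $i,j,k\in\{1,2,3\}$

| Row | $e,f$ | $a,b$ | $c,d$ | $p,q,r,s,t$ | Condition |
|---|---|---|---|---|---|
| A | $i,i$ | $k,k$ | $i,i$ | $j,j,j,k,j$ | $j\notin\{i,k\}$ |
| B | $i,j$ | $k,k$ | $j,i$ | $j,i,i,k,j$ | $i,j,k$ distinct |
| C | $i,j$ | $j,i$ | $k,k$ | $k,k,i,k,j$ | $k\notin\{i,j\}$ |
| D | $i,j$ | $i,k$ | $k,j$ | $k,i,i,k,i$ | $i\notin\{j,k\}$ |

In each junction we permanently give the colors $4,\dots,\Delta$ to $\Delta-3$ of the parallel edges. The remaining one takes the missing color from $\{1,2,3\}$. Thus the classes $4,\dots,\Delta$ are the same in all these colorings.

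A *buffer* is a series of four splitters in which the output $(a,b)$ of each is the input of the next. Its input is that of the first splitter, and its output is the signal $(a,b)$ of the last. By Proposition 3, its output is on whenever its input is.

**Proposition 4.** *Table 1 gives the following colorings of the buffer.*

(a) *Any input and output with colors in $\{1,2,3\}$ can be realized, provided that both are on or both are off.*

(b) (Passing.) *Any input with colors in $\{1,2\}$ can be reproduced at the output, with class 3 independent of the input.*

(c) (Resetting.) *Any input with colors in $\{1,2\}$ can be combined with either output $(1,1)$ or $(2,2)$, with class 3 independent of both.*

**Proof.** (a) If both are on, use row A four times. If both are off, let them be $(i,j)$ and $(i',j')$. When $i'=i$, use D four times. Otherwise use D, C, D, D to obtain in turn $(i,i')$, $(i',i)$, $(i',j')$ and $(i',j')$.

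(b) Use C four times with $k=3$.

(c) In the first splitter use A or B with $k=3$. In either case the listed edges of color 3 are $a,b,s$. In the second use A with $i=3$ and with $k$ the desired output color. The listed edges of color 3 are then $e,f,c,d$. In the last two use C with $k=3$. □

Call a signal *standard* if its colors are $(1,1)$ or $(1,2)$. An *AND gate* consists of two buffers, whose inputs we call the *data* and the *control*. Let their outputs be $(a,b)$ and $(c,d)$ respectively. We identify $b$ with $c$ and take $(a,d)$ as the output of the gate. In every coloring, the output is on if both inputs are on.

For standard inputs we color the gate as follows.

- If the control is on, the data buffer passes its input $(1,j)$, and the control buffer resets to $(j,j)$. The output is $(1,j)$.
- If the control is off, the data buffer resets to $(1,1)$, and the control buffer passes $(1,2)$. The output is $(1,2)$.

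In these colorings the output is standard, and it is on exactly when both inputs are on. Moreover, *class 3 depends only on the control*, and the classes $4,\dots,\Delta$ are constant.

The last part is the *source*. Start with a node of degree $\Delta$, whose edges are $a$ and a list $B_{\Delta-1}$ of $\Delta-1$ others. Take one further edge $b_{\Delta-1}$. For $k=\Delta-1,\dots,2$, write $B_k=(S,u)$, where $u$ is the last edge of the list. Introduce new edges $y,z,w,b_{k-1}$ and new lists $T,B_{k-1}$ of $k-1$ edges each, and add the junctions

$$(S,y\mid T,w),\qquad(T,z\mid B_{k-1},u),\qquad(y,b_{k-1}\mid z,b_k).\tag{3}$$

The list $B_1$ is a single edge. The source has no input, and its outputs are $(a,b_{\Delta-1})$ and $(B_1,b_1)$.

**Proposition 5.** *In every coloring of the source at least one output is on. For each output there is a coloring in which only that output is on. These two colorings can be chosen to have the same classes $3,\dots,\Delta$ and to use only the colors 1 and 2 on the outputs.*

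**Proof.** We let edges stand for their colors and lists for their sets of colors. If the first output is off, then $b_{\Delta-1}\in B_{\Delta-1}$. It suffices to show that $b_k\in B_k$ implies $b_{k-1}\in B_{k-1}$. The edges of $B_k$ share a node, so $u\notin S$. The third junction in (3) leaves two cases.

1. Suppose $y=b_k$ and $z=b_{k-1}\ne b_k$. The first junction gives $y\notin S$, so $b_k=u$. Then $z\ne u$, and the second junction gives $b_{k-1}=z\in B_{k-1}$.

2. Suppose $y=z$ and $b_{k-1}=b_k\ne y$. Since $z\notin T$, the first junction gives $T=S$. Since $u\notin S$, the second gives $u=z$ and $B_{k-1}=S$. As $b_k\ne u$, we have $b_{k-1}=b_k\in S=B_{k-1}$.

For the two colorings, give $a$ color 1 and give $B_k$ the colors $2,\dots,k+1$ in order. At stage $k$, color $T$ like $S$ and give $y,z,w$ color $k+1$. Give all the edges $b_k$ a common color $j\in\{1,2\}$. All junctions are satisfied, and the outputs are $(1,j)$ and $(2,j)$. Changing $j$ exchanges the colors 1 and 2 on the edges $b_k$ and on one parallel edge of the last junction of each stage. Nothing else changes. □

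Now let $\varphi$ be a formula in conjunctive normal form, with nonempty clauses and $L$ occurrences of literals. Suppose its variables are divided into four blocks, some possibly empty. Write an assignment accordingly as $\alpha=(\alpha_1,\alpha_2,\alpha_3,\alpha_4)$.

**Theorem 3.** *For fixed $\Delta\ge4$ there is a graph $G_\varphi$ of maximum degree $\Delta$, with $O(L)$ nodes and an edge $g_C$ for each clause $C$, that has the following properties.*

(a) *If $\varphi$ is unsatisfiable, then $\chi(G_\varphi)=\Delta+1$.*

(b) *Let $\Gamma_1,\Gamma_2\supset\{1,2\}$ and $\Gamma_3,\Gamma_4\supset\{3,4\}$ be sets of three colors. There are maximal matchings $M_1(\alpha),\dots,M_\Delta(\alpha)$, defined for every $\alpha$, such that $M_c(\alpha)$ depends only on those $\alpha_i$ with $c\in\Gamma_i$. Every edge that they leave uncovered is $g_C$ for a clause $C$ falsified by $\alpha$.*

**Proof.** Take a source for each variable and associate its outputs with the two literals of the variable. Use trees of splitters to make one copy of each output for each occurrence of its literal. Place a buffer after every output of a source or of a splitter in these trees.

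For each clause $C$ and block $i$, combine the signals of the literals of $C$ in block $i$ by AND gates into one signal $\sigma_i$. If there are no such literals, let $\sigma_i$ be the pair of edges of a junction with $k=1$, which is always on. Everything built so far for block $i$ is called *region $i$*.

For each clause $C$ add two more AND gates. The *left gate* has control $\sigma_1$, data $\sigma_2$ and output $(a,b)$. The *right gate* has control $\sigma_3$, data $\sigma_4$ and output $(c,d)$. Add three nodes $v_1,v_2,v_3$. Attach $a,c$ to $v_1$ and $b,d$ to $v_3$. Join $v_1$ to $v_2$ by $\Delta-2$ parallel edges, and join $v_2$ to $v_3$ by the edge $g_C$.

Suppose this multigraph has a coloring. For each variable choose an output of its source that is on, and make the corresponding literal false. If a clause $C$ is falsified, then the outputs of its left and right gates are both on. The edge $g_C$ must have the color of $a$ or of $c$, and both of these colors already occur at $v_3$. This is impossible, so $\varphi$ is satisfiable.

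Next let $\alpha$ be any assignment. Color region $i$ as a function of $\alpha_i$, so that the signals of false literals are on and those of true literals are off. For the sources use Proposition 5. For the splitters in the trees use row A, or row D with three distinct colors. Use Proposition 4(a) to connect these parts and to deliver standard signals to the gates. Color all AND gates as described above. The classes $4,\dots,\Delta$ are then constant.

Now rename the colors in each region by a fixed permutation. In regions 1 and 2, keep the colors 1 and 2, and send 3 to the remaining color of $\Gamma_i$. In regions 3 and 4, send 1 to 3, send 2 to 4, and send 3 to the remaining color of $\Gamma_i$. Rename the left gates as in region 1 and the right gates as in region 3. The renamings agree on the signals $\sigma_i$, since these were standard. Within region $i$ only the colors of $\Gamma_i$ vary. Within a left or right gate the third color depends only on the control. Hence every color class has the dependence required in (b).

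At a clause $C$, the edges $a,c$ now have the colors $1,3$. Give the other $\Delta-2$ colors permanently to the parallel edges $v_1v_2$. The edge $b$ has color 1 or 2, and $d$ has color 3 or 4. Add $g_C$ to class 1 if $b$ has color 2, and add it to class 3 if $d$ has color 4. It may be added to both. The classes remain matchings with the required dependence, and $g_C$ is left uncovered only if $C$ is falsified.

It remains to make the multigraph simple. For every edge $uv$ other than the $g_C$, take a copy of $K_{\Delta,\Delta}$, delete one of its edges $u'v'$, and replace $uv$ by $uu'$ and $vv'$. Call the result $G_\varphi$. In a coloring, each class covers all $2\Delta$ nodes of the copy, so it contains both or neither of $uu'$ and $vv'$. A coloring of $G_\varphi$ therefore gives one of the multigraph, and (a) follows.

To extend the matchings, put $c_0=3$ for edges in regions 3 and 4 and in the right gates, and put $c_0=1$ for the other replaced edges. Fix a coloring of each $K_{\Delta,\Delta}$ in which $u'v'$ has color $c_0$. When $uv$ has color $c$, exchange $c$ and $c_0$ in the copy, and give color $c$ to $uu'$ and $vv'$. On the new edges, a class other than $c_0$ depends only on whether it contained $uv$. Class $c_0$ depends only on the color of $uv$, which is determined by the $\alpha_i$ with $c_0\in\Gamma_i$.

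Finally, extend each class to a maximal matching by a fixed rule. This preserves the dependence and uncovers no edge, which proves (b). □

Let $x(\alpha)$ be the sum of the unit vectors of $M_1(\alpha),\dots,M_\Delta(\alpha)$. It is a nonnegative integer vector with $1x(\alpha)=\Delta$. Any row of (F) that it violates identifies a clause falsified by $\alpha$.

## 5. A lower bound for maximum degree at least 4

Consider four players who share random bits and communicate by broadcast. Player $i$ sees all of $\alpha$ except $\alpha_i$. They must find a clause of $\varphi$ that $\alpha$ falsifies. The use of communication problems to bound proofs goes back to Impagliazzo, Pitassi and Urquhart [11], and for several players to Beame, Pitassi and Segerlind [2]. We need two known facts.

**Fact 1.** *There are unsatisfiable formulas of arbitrarily large length $L$, with four blocks of variables, for which every protocol that finds a falsified clause with error probability at most $1/4$ communicates $\Omega(\sqrt{L/\log L})$ bits.*

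This is given by Theorems 2 and 3 of Göös and Pitassi [8], with the disjointness bound of Sherstov [17]. The formulas are Tseitin formulas on bounded-degree expanders, composed with a four-party function of constant size. Each constraint has a bounded number of variables and is written as a bounded number of clauses.

**Fact 2** (Viola [19]). *If each of four players holds an integer of $b$ bits, they can decide whether the sum is positive, with error probability at most $1/3$, by communicating $O(\log b)$ bits.*

**Theorem 4.** *For every fixed $\Delta\ge4$ there are $\gamma>0$ and infinitely many graphs of maximum degree $\Delta$ with $\chi(G)=\Delta+1$ that have the following property. Let $t\ge n$. If a branch-and-cut proof has depth $D$ and size at most $t$, and each number in its cuts and disjunctions has at most $t$ bits, then*

$$(D+1)(\log t)^4\ge\gamma\sqrt n.$$

**Proof.** Take $G=G_\varphi$ with $\varphi$ from Fact 1, and let

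$$\Gamma_1=\{1,2,3\},\quad\Gamma_2=\{1,2,4\},\quad\Gamma_3=\{1,3,4\},\quad\Gamma_4=\{2,3,4\}.$$

Each color is absent from some $\Gamma_i$, so each matching $M_c(\alpha)$ is known to some player. The value of an integer linear form at $x(\alpha)$ is therefore a sum of four integers, one known to each player. By Fact 2 and repetition, an inequality whose numbers have $t^{O(1)}$ bits can be tested at $x(\alpha)$ with $O(\log^2t)$ bits of communication and error probability at most $t^{-3}$.

Consider a system with no nonnegative real solution that has $O(t)$ rows and numbers of $O(t)$ bits. By Farkas' lemma, some nonnegative combination of its rows is violated by every $x\ge0$. The multipliers solve a linear system in $O(t)$ unknowns. By Cramer's rule they can be taken to be integers of $t^{O(1)}$ bits, regardless of the number of columns. The players repeatedly halve the set of rows and keep a half whose weighted sum is violated by $x(\alpha)$. In this way they find a violated row in $O(\log t)$ tests.

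Given the proof, the players descend from the root. At each branching they choose the side that $x(\alpha)$ satisfies. At the leaf they find a violated row. It is neither a branching inequality nor $1x\le\Delta$. If it is an edge row, they have found a falsified clause.

Otherwise it is a cut $\pi x\ge\pi_0$ for the system at some node $v$ of the path. The players determine which side of the disjunction for this cut holds at $x(\alpha)$. The system at $v$, together with that side and $\pi x\le\pi_0-1$, has no real solution. The last two inequalities hold at $x(\alpha)$, so the same search finds a violated row of the system at $v$. After at most $D$ such repetitions they reach an edge row.

There are $O((D+1)\log t)$ tests in all. Since $D\le t$, the total error probability is less than $1/4$ for large $n$. Fact 1 and $n=O(L)$ give

$$(D+1)\log^3t=\Omega\bigl(\sqrt{n/\log n}\bigr),$$

and the theorem follows from $t\ge n$. □

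In particular, a proof of depth at most $n^{1/2-\varepsilon}$ has size $2^{\Omega(n^{\varepsilon/4})}$ or contains a single number with that many bits. The proofs of Theorem 2 have polynomial size, depth $O(\log^2n)$ and bounded coefficients. So Theorem 2 does not extend to any $\Delta\ge4$, even if branching and all split cuts are allowed.

## 6. A lower bound for maximum degree at least 6

When $\Delta\ge6$ we can choose $\Gamma_1=\Gamma_2=\{1,2,5\}$ and $\Gamma_3=\Gamma_4=\{3,4,6\}$. Put $a=(\alpha_1,\alpha_2)$ and $b=(\alpha_3,\alpha_4)$. No matching depends on both $a$ and $b$, so

$$x(\alpha)=x'(a)+x''(b).\tag{4}$$

Let $a$ and $b$ range over finite nonempty sets $\mathcal A$ and $\mathcal B$. As in Garg et al. [6], a *triangle* is a set

$$\{P>Q\}=\{(a,b):P(a)>Q(b)\},$$

where $P$ and $Q$ take values in a common linearly ordered set. Tuples are ordered lexicographically, so $\{P\ge Q\}=\{(P,1)>(Q,0)\}$ is also a triangle. For a linear inequality $\rho$, let $V(\rho)$ be the set of pairs at which the vector (4) violates $\rho$. This is a triangle. A *step* derives, from two available triangles, any triangle contained in their union.

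The next proposition converts a branching tree into a sequence of steps. The idea of a binary search that repeats only the smaller subtree is due to Gläser and Pfetsch [7]. Their bound depends on the number of variables, which is exponential here. We avoid this dependence by searching over ranks in $\mathcal A$.

**Proposition 6.** *Suppose $|\mathcal A|<2^s$, and put $c=\log_2(2s+1)$. Consider a proof without cuts that has $N$ leaves and at most $m$ rows in each system. Then $\mathcal A\times\mathcal B$ can be derived in at most $mN^c$ steps from the triangles $V(\rho)$, where $\rho$ ranges over the rows of* (F).

**Proof.** Let $v$ be a node with $N_v$ leaves in its subtree. We prove by induction that, for any $P$ and $Q$, the triangle $\{P\ge Q\}$ can be derived in at most $mN_v^c$ steps from the sets

$$T(\rho)=\{P>Q\}\cup\bigl(\{P=Q\}\cap V(\rho)\bigr),\qquad\rho\text{ a row at }v.$$

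These sets are triangles under the lexicographic order. The proposition is the case where $v$ is the root and $P,Q$ are the same constant.

If $v$ is a leaf, some nonnegative combination $\rho^*$ of its rows is violated by every $x\ge0$. Then $T(\rho^*)=\{P\ge Q\}$. A sum of two inequalities is violated only if one of them is. Adding the rows one at a time therefore derives $T(\rho^*)$ in at most $m$ steps.

Otherwise let the children be $v'$ and $v''$, with $N_{v'}\le N_{v''}$, and let their new rows be $\rho'$ and $\rho''$. Each vector (4) violates exactly one of these rows. We will derive $T(\rho'')$ and then apply the induction hypothesis at $v''$.

Write $V(\rho'')=\{p>q\}$. Replace every value $z$ of $p$ or $q$ by the number of $a\in\mathcal A$ with $p(a)\le z$. This leaves the triangle unchanged, so we may assume that $p$ and $q$ are integers written with $s$ bits. Let $p_j,q_j$ be their first $j$ bits, and put

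$$T_j=\{(P,p_j)>(Q,q_j)\}.$$

Then $T_0=\{P>Q\}$ is obtained in one step, and $T_s=T(\rho'')$.

Suppose $T_j$ is available. Let $\beta(a)$ and $\delta(b)$ be the bits of $p(a)$ and $q(b)$ in position $j+1$, and set

$$P'=(P,p_j,\beta-1),\qquad Q'=(Q,q_j,\delta).$$

We always have $\beta-1\le\delta$, with equality exactly when $\beta=1$ and $\delta=0$. Hence

$$\{P'>Q'\}=T_j,\qquad\{P'\ge Q'\}=T_{j+1},\qquad\{P'=Q'\}\subseteq\{P=Q\}\cap V(\rho'').$$

Define $T'(\rho)$ from $P',Q'$ as $T(\rho)$ was defined from $P,Q$. For each row $\rho$ at $v$ we have $T'(\rho)\subseteq T_j\cup T(\rho)$, so these triangles take at most $m-1$ steps in all. Also $T'(\rho')=T_j$, since $V(\rho')$ and $V(\rho'')$ are disjoint. The induction hypothesis at $v'$, applied to $P'$ and $Q'$, now derives $T_{j+1}$.

The total number of steps is at most

$$1+s(m-1+mN_{v'}^c)+mN_{v''}^c\ \le\ m(2sN_{v'}^c+N_{v''}^c)\ \le\ mN_v^c.$$

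The last inequality holds because $(y+z)^c-z^c\ge(2^c-1)y^c=2sy^c$ whenever $0<y\le z$. □

A *monotone real circuit* has gates that are nondecreasing real functions of at most two arguments. We use the following bound, in the form stated in [7, Theorem 2].

**Fact 3** (Pudlák [16]). *Let $k=\lfloor\frac18(r/\log r)^{2/3}\rfloor$. Suppose a monotone real circuit takes the edge indicators of a graph on $r$ nodes, outputs 1 if the graph has a $k$-clique, and outputs 0 if its nodes can be properly colored with $k-1$ colors. Then the circuit has $2^{\Omega((r/\log r)^{1/3})}$ gates.*

**Theorem 5.** *For every fixed $\Delta\ge6$ there are infinitely many graphs of maximum degree $\Delta$ with $\chi(G)=\Delta+1$ for which every branch-and-cut proof has size at least $2^{n^{1/13}}$.*

**Proof.** Take $r$ and $k$ as in Fact 3, and write $[r]=\{1,\dots,r\}$. Block 1 has variables $\xi_{ip}$ for $i\in[k]$ and $p\in[r]$. Block 3 has variables $\eta_{p\ell}$ for $p\in[r]$ and $\ell\in[k-1]$. The other blocks are empty. The clauses of $\varphi$ are

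$$\bigvee_p\xi_{ip},\qquad\neg\xi_{ip}\vee\neg\xi_{jp},\qquad\bigvee_\ell\eta_{p\ell},\qquad\neg\xi_{ip}\vee\neg\xi_{jq}\vee\neg\eta_{p\ell}\vee\neg\eta_{q\ell},$$

for all values of the free indices with $i\ne j$ and $p\ne q$. A satisfying assignment would give $k$ distinct elements of $[r]$ distinct labels from $[k-1]$. So $\varphi$ is unsatisfiable, and $G=G_\varphi$ has $\chi(G)=\Delta+1$ and $n=O(k^3r^2)=O(r^4)$.

Let $\mathcal A$ consist of the injections $a:[k]\to[r]$, and let $\mathcal B$ consist of the maps $b:[r]\to[k-1]$. We regard these as assignments. They can falsify only clauses of the last type. Hence, for each row $\rho$ of (F), the triangle $V(\rho)$ lies in a set

$$R_{pq}=\{(a,b):\ p,q\in a([k]),\ b(p)=b(q)\},\qquad p\ne q.$$

Consider a proof of size $t$. Each cut $\pi x\ge\pi_0$ can be replaced by two branchings. First branch on $\pi x\le\pi_0-1$ or $\pi x\ge\pi_0$. In the first child, branch on the disjunction for the cut, which gives two leaves. We obtain a proof without cuts that has $N\le2t+1$ leaves and at most $m=|E|+1+N$ rows in each system. Proposition 6 applies with $s=O(r\log r)$ and derives $\mathcal A\times\mathcal B$ in $mN^{O(\log r)}$ steps.

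We turn this derivation into a circuit by the construction of Hrubeš and Pudlák [10]. Write each of its triangles as $T=\{P_T>Q_T\}$ with positive real values. Let $Z$ be the edge set of a graph on $[r]$. For an initial triangle $T\subseteq R_{pq}$, put

$$F_T(Z)=\max\{P_T(a):\ pq\in Z\ \text{ or }\ \{p,q\}\not\subseteq a([k])\}.$$

For a triangle $T$ derived from $T'$ and $T''$, put

$$F_T(Z)=\max\{P_T(a):\ P_{T'}(a)\le F_{T'}(Z),\ P_{T''}(a)\le F_{T''}(Z)\}.$$

An empty maximum is 0. Each of these definitions is one monotone gate.

If $a([k])$ is a clique of $Z$, then by induction $a$ is admitted in every maximum, so $F_T(Z)\ge P_T(a)$. If $b$ properly colors $Z$, then by induction every admitted $a$ has $(a,b)\notin T$, so $F_T(Z)\le Q_T(b)$. For $T=\mathcal A\times\mathcal B$, every value of $P_T$ exceeds every value of $Q_T$. Comparing this $F_T$ with a constant therefore gives a circuit as in Fact 3.

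It follows that

$$\log N=\Omega\bigl(r^{1/3}/(\log r)^{4/3}\bigr).$$

Since $n=O(r^4)$ and $N\le2t+1$, we have $t\ge2^{n^{1/13}}$ for all large $r$. □

The proof of Theorem 5 needs two disjoint triples of colors. For $\Delta=4$ and $\Delta=5$, Theorem 4 leaves open the possibility of small proofs of large depth. Both lower bounds also use the freedom to cover the edges $g_C$ twice, and these edges join nodes of degree less than $\Delta$. We do not know whether the bounds hold for regular graphs, or for the formulation that partitions the edges into matchings.

## References

[1] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi and R. Robere, "Stabbing planes", *Proc. ITCS* (2018).

[2] P. Beame, T. Pitassi and N. Segerlind, "Lower bounds for Lovász–Schrijver systems and beyond follow from multiparty communication complexity", *SIAM J. Comput.* **37**, 845–869 (2007).

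[3] G. Cohen, I. Damgård, Y. Ishai, J. Kölker, P.B. Miltersen, R. Raz and R.D. Rothblum, "Efficient multiparty protocols via log-depth threshold formulae", *Proc. CRYPTO* (2013).

[4] S. Dash, "On the complexity of cutting-plane proofs using split cuts", *Oper. Res. Lett.* **38**, 109–114 (2010).

[5] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan and A. Wigderson, "On the power and limitations of branch and cut", *Proc. CCC* (2021); arXiv:2102.05019.

[6] A. Garg, M. Göös, P. Kamath and D. Sokolov, "Monotone circuit lower bounds from resolution", *Proc. STOC* (2018).

[7] M. Gläser and M.E. Pfetsch, "Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation", *Proc. SODA* (2024); theorem numbers as in arXiv:2308.04320.

[8] M. Göös and T. Pitassi, "Communication lower bounds via critical block sensitivity", *SIAM J. Comput.* **47**, 1778–1806 (2018); theorem numbers as in arXiv:1311.2355.

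[9] I. Holyer, "The NP-completeness of edge-coloring", *SIAM J. Comput.* **10**, 718–720 (1981).

[10] P. Hrubeš and P. Pudlák, "A note on monotone real circuits", *Inform. Process. Lett.* **131**, 15–19 (2018).

[11] R. Impagliazzo, T. Pitassi and A. Urquhart, "Upper and lower bounds for tree-like cutting planes proofs", *Proc. LICS* (1994).

[12] A. Kozachinskiy and V. Podolskii, "Multiparty Karchmer–Wigderson games and threshold circuits", *Proc. CCC* (2020); arXiv:2002.07444.

[13] D. Leven and Z. Galil, "NP completeness of finding the chromatic index of regular graphs", *J. Algorithms* **4**, 35–44 (1983).

[14] G.H.J. Meredith, "Regular $n$-valent $n$-connected nonHamiltonian non-$n$-edge-colorable graphs", *J. Combin. Theory Ser. B* **14**, 55–60 (1973).

[15] G.L. Nemhauser and S. Park, "A polyhedral approach to edge coloring", *Oper. Res. Lett.* **10**, 315–322 (1991).

[16] P. Pudlák, "Lower bounds for resolution and cutting plane proofs and monotone computations", *J. Symbolic Logic* **62**, 981–998 (1997).

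[17] A.A. Sherstov, "Communication lower bounds using directional derivatives", *J. ACM* **61**, Article 34 (2014).

[18] K. Sheshadri, "Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares", arXiv:2607.23471 (2026).

[19] E. Viola, "The communication complexity of addition", *Combinatorica* **35**, 703–747 (2015).

[20] V.G. Vizing, "On an estimate of the chromatic class of a $p$-graph", *Diskret. Analiz* **3**, 25–30 (1964).
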